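\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\proof}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{Asymptotic normality without ergodicity: least squares estimation\\
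for Langevin equations with power drift in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the parameter $\theta>0$ of the nonlinear equation
\[
X_{t,s}=-\theta\int_0^t\int_0^s |X_{u,v}|^p\sgn(X_{u,v})\,dv\,du+B^{\alpha,\beta}_{t,s}
\]
from one path on a large rectangle $[0,T]\times[0,S]$. The noise is either a Brownian sheet, with any $p>0$, or a fractional Brownian sheet with $\alpha,\beta\in[\frac12,1)$ and $p<1$ subject to explicit inequalities. For $\alpha=\beta$ these read $2-1/\alpha<p<1$. In both cases the least squares estimator in the metric of the noise is strongly consistent. Normalized by the observed information, it is asymptotically standard normal and efficient. The proof uses the scaling symmetries of the equation in place of a law of large numbers. For the Brownian sheet the error is $O_P((TS)^{-3(p+1)/(2p+6)})$, and this rate is minimax when $p\le1$. One ingredient is an exact identity of Jarzynski type for the nonlinear equation driven by the Brownian sheet.
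\end{abstract}

\noindent{\bf 2020 AMS Classification Numbers:} 62M40, 62F12, 60H15, 60G22.

\noindent{\bf Key words:} fractional Brownian sheet, nonlinear Langevin equation, parameter estimation, asymptotic normality, time reversal.

\section{Introduction}

Let $p>0$ and $b(x)=|x|^p\sgn x$. The object of this paper is the equation
\begin{equation}\label{eq}
X_{t,s}=-\theta\int_0^t\int_0^s b(X_{u,v})\,dv\,du+B^{\alpha,\beta}_{t,s},\qquad t,s\ge0,
\end{equation}
where $B^{\alpha,\beta}$ is a fractional Brownian sheet with Hurst parameters $\frac12\le\alpha\le\beta<1$. The numbers $p,\alpha,\beta$ are known, and $\theta>0$ is to be recovered from the restriction of $X$ to $[0,T]\times[0,S]$.

With one time parameter, drift estimation under fractional noise has a well developed theory, see for instance \cite{HN,TV}. Much less is known in the plane. Sottinen and Tudor \cite{ST} studied maximum likelihood for equations with an additive fractional sheet. Clarke De la Cerda and Tudor \cite{CT} treated the linear case $p=1$, the fractional Ornstein--Uhlenbeck sheet, through its Bessel kernel. For $\alpha,\beta\in(\frac12,\frac58)$ they state that a least squares estimator built on the divergence integral is strongly consistent but not asymptotically normal. Limit theorems for other linear hyperbolic equations, under spectral or local observations, can be found in \cite{LL,TZ}. We know of no limit law for a drift estimator in (\ref{eq}) when $p\neq1$.

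The oscillating kernel of \cite{CT} points to the difficulty. Equation (\ref{eq}) is an undamped wave equation in characteristic coordinates, so its drift does not dissipate the energy supplied by the noise. For $p\ne1$ there is no stationary regime to appeal to, no formula for the solution, and no finite chaos expansion.

Let $\cT$ be the operator that whitens the noise (Section 2). Put $Q=\cT(b(X))$ and let $\widetilde X$ be the whitened observation. Formal minimization of $\iint|\partial_t\partial_s\widetilde X+\theta Q|^2$ gives
\begin{equation}\label{est}
\widehat\theta_{T,S}=-\frac1{J_{T,S}}\int_0^T\int_0^S Q\,d\widetilde X,\qquad J_{T,S}=\int_0^T\int_0^S Q_{t,s}^2\,ds\,dt .
\end{equation}
This is also the maximum likelihood estimator. For the Brownian sheet, $Q=b(X)$ and $\widetilde X=X$, so it is the ordinary least squares estimator. Throughout the paper one of the following is assumed:
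\begin{itemize}
\item[(B)] $\alpha=\beta=\frac12$, and $p>0$ is arbitrary;
\item[(F)] $\beta>\frac12$, and $\displaystyle 2-\frac1{2\alpha}-\frac1{2\beta}<p<\frac{1-\alpha}{1+\beta-2\alpha}$.
\end{itemize}
Condition (F) forces $p<1$. It holds for every $p\in[\frac25,\frac45]$ when the Hurst parameters lie in the range of \cite{CT}.

Our main result (Theorems \ref{tcons} and \ref{tclt}) is that $\widehat\theta_{T,S}$ is strongly consistent and that
\begin{equation}\label{clt}
\sqrt{J_{T,S}}\,(\widehat\theta_{T,S}-\theta)\longrightarrow N(0,1)\quad\text{in law as }T,S\to\infty,
\end{equation}
with no condition on the shape of the rectangle. No estimator does better, in the minimax sense, under this normalization. In case (B) we also prove
\begin{equation}\label{rate}
\widehat\theta_{T,S}-\theta=O_P\Big((TS)^{-\frac{3(p+1)}{2(p+3)}}\Big),
\end{equation}
and we show that this rate is optimal when $p\le1$. It is always faster than the usual $(TS)^{-1/2}$. For the cubic drift it is $(TS)^{-1}$.

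We never prove that a normalized $J_{T,S}$ converges. The likelihood is Gaussian in $\theta$, so (\ref{clt}) holds on average over a short interval of parameters. By self-similarity, moving $\theta$ in this interval amounts to adding a thin strip to the rectangle. A second symmetry, which stretches one axis and contracts the other, shows that the strip carries a negligible share of the information. The average can then be removed. The argument needs only a lower bound on the information and an upper bound that is smaller than the square of the lower one. The use of parameter averaging and of continuity in the parameter goes back to Le Cam (see \cite{LY}) and Sweeting \cite{Sw}. Sweeting assumes convergence of the normalized information, which is what we lack here.

In case (F) the two bounds come from an energy estimate and from the roughness of the noise. In case (B) they come from an entropy estimate and from the identity
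\begin{equation}\label{jar0}
\E\exp\Big(-\theta\int_0^T\!\!\int_0^S\frac{|X_{t,s}|^{p+1}}{ts}\,ds\,dt\Big)
=\E\exp\Big(-\frac{\theta}{p+1}\Big[\int_0^T\frac{|W_{t,S}|^{p+1}}t\,dt+\int_0^S\frac{|W_{T,s}|^{p+1}}s\,ds\Big]\Big),
\end{equation}
where $W$ is a Brownian sheet (Theorem \ref{tsol}). This is a two-parameter form of the work relations of Jarzynski and Crooks \cite{Ja,Cr}. See \cite{MMO} for such relations in field theory and \cite{DW} for time reversal of linear hyperbolic equations.

Two questions are left open. We do not prove that (\ref{rate}) is optimal for $p>1$. We also do not treat fractional noise with $p\ge1$, so our results neither use nor test the non-normality statement of \cite{CT}.

Section 2 collects the tools. Section 3 constructs and estimates the solution. Section 4 bounds the information and proves consistency and (\ref{rate}). Section 5 proves (\ref{clt}) and the optimality statements.

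\section{Preliminaries}

We write $B=B^{\alpha,\beta}$ and
\[
m=p+1,\quad \gamma_1=\alpha-\tfrac12,\quad\gamma_2=\beta-\tfrac12,\quad \kappa_1=1+\alpha(p-1)>0,\quad\kappa_2=1+\beta(p-1)>0 .
\]
Unless otherwise stated, constants $c,C$ depend only on $p,\alpha,\beta$.

\paragraph{Whitening.} The following facts are the tensor products of the one-parameter ones in \cite{DU,NO}; see also \cite{ENO}. The sheet $B$ is a Volterra transform of a Brownian sheet $W$ that generates the same filtration. Adding $\int_0^t\int_0^sf$ to $B$ amounts to adding $\int_0^t\int_0^s\cT f$ to $W$. Here $\cT=\cT_{\gamma_1}\otimes\cT_{\gamma_2}$, the operator $\cT_0$ is the identity, and for $0<\gamma<\frac12$ the operator $\cT_\gamma$ is a multiple of $t^\gamma D_{0+}^\gamma t^{-\gamma}$:
\begin{equation}\label{T}
\cT_\gamma f(t)=c_\gamma t^{-\gamma}f(t)+c_\gamma'\int_0^t\Big(\frac tu\Big)^\gamma\frac{f(t)-f(u)}{(t-u)^{1+\gamma}}\,du .
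\end{equation}
In particular $\|\cT f\|_{L^2}$ is the Cameron--Martin norm of $\int_0^t\int_0^s f$.

\begin{lemma}\label{lup}
Let $h\in(0,1]$ and let $a_1,a_2>0$ satisfy $\gamma_1/a_1+\gamma_2/a_2<1$. Let $f$ map $[0,2]^2$ into the unit ball of a Banach space, with
\[
\|f(t,s)-f(t',s')\|\le(|t-t'|/h)^{a_1}+(|s-s'|/h)^{a_2}.
\]
Then $\|\cT f(t,s)\|\le C(ht)^{-\gamma_1}(hs)^{-\gamma_2}$, where $C$ may depend on $a_1,a_2$.
\end{lemma}
\proof Choose $\gamma_i'>\gamma_i$ with $\gamma_1'/a_1+\gamma_2'/a_2=1$. Put $x=1\wedge(|t-t'|/h)$ and $y=1\wedge(|s-s'|/h)$. The increments of $f$ in one variable are at most $2x^{\gamma_1'}$ and $2y^{\gamma_2'}$. Its rectangular increment is at most $4\min(x^{a_1},y^{a_2})\le4x^{\gamma_1'}y^{\gamma_2'}$. Expand $\cT f$ by (\ref{T}). For $\gamma'>\gamma>0$, splitting the integral at $t/2$ gives
\[
\int_0^t\Big(\frac tu\Big)^\gamma\Big(1\wedge\frac{t-u}h\Big)^{\gamma'}\frac{du}{(t-u)^{1+\gamma}}\le C(t^{-\gamma}+h^{-\gamma})\le C(ht)^{-\gamma},
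\]
and this bounds each term of the expansion. \qed

\begin{lemma}\label{llow}
Let $\Delta_hf(t,s)=f(t+h,s)-f(t,s)$. For $0<h<1$,
\[
\|f\|_{L^2([0,1]^2)}+h^{-\gamma_1}\|\Delta_hf\|_{L^2([0,1-h]\times[0,1])}\le C\|\cT f\|_{L^2([0,1]^2)} .
\]
\end{lemma}
\proof For $\phi$ supported in $[0,1]^2$ we have $|\iint f\phi|\le\|\cT f\|_{L^2}\|\iint\phi\,dB\|_{L^2(\Omega)}$. The covariance operator of $dB$ is the tensor product of the Fourier multipliers $c|k|^{-2\gamma_i}$. Each defines a bounded form on $L^2[0,1]$, being either the identity or convolution with a locally integrable kernel. This bounds the first term by duality. For the second, take $\phi$ supported in $[0,1-h]\times[0,1]$, test against $\phi(\cdot-h,\cdot)-\phi$, and use $|e^{ihk}-1|\le2|hk|^{\gamma_1}$. \qed

\paragraph{The likelihood.} Let $X$ be the canonical process and $\PP_0$ the law of $B$. Let $\widetilde X$ be the Brownian sheet associated with $X$ under $\PP_0$. Set
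\begin{equation}\label{Z}
Z_\theta=\exp\Big(-\theta\int_0^T\int_0^SQ\,d\widetilde X-\frac{\theta^2}2J_{T,S}\Big).
\end{equation}
If $\E_0Z_\theta=1$ for all $T,S$, Girsanov's theorem gives a weak solution of (\ref{eq}), whose law $\PP_\theta$ has density $Z_\theta$ on each rectangle. If moreover $J_{T,S}$ is finite along every continuous solution, the usual localization in $t$ shows that the solution is unique in law. Under $\PP_\theta$ we have $d\widetilde X=-\theta Q\,dt\,ds+dW$. Hence
\begin{equation}\label{err}
\frac{\widehat\theta_{T,S}-\theta}\theta=-\frac{\cM_{T,S}}{\cI_{T,S}},\qquad\text{where}\quad \cM_{T,S}=\theta\int_0^T\int_0^SQ\,dW,\quad \cI_{T,S}=\theta^2J_{T,S}.
\end{equation}

\paragraph{Three inequalities.} Write $\mathrm{Ent}(\nu|\mu)$ for relative entropy. The entropy inequality is
\begin{equation}\label{ent}
\int f\,d\nu\le \mathrm{Ent}(\nu|\mu)+\log\int e^f d\mu .
\end{equation}
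Talagrand's inequality \cite{Ta} concerns a Gaussian measure $\mu$ with density proportional to $e^{-\|x\|_*^2/2}$, where $\|\cdot\|_*$ is a Euclidean norm. It provides random vectors $\psi,h$ with
\begin{equation}\label{tal}
\psi\sim\mu,\qquad\psi+h\sim\nu,\qquad\E\|h\|_*^2\le2\,\mathrm{Ent}(\nu|\mu).
\end{equation}
Finally, let $(Y_z)$ be a measurable field on a rectangle $U$, and suppose that each $Y_z$ has a density bounded by $C_0$. Then for $q,\eps>0$,
\begin{equation}\label{small}
\PP\Big(\int_U|Y_z|^qdz\le\tfrac12|U|\eps^q\Big)\le4C_0\eps .
\end{equation}
Indeed, on this event $|Y|\le\eps$ on at least half of $U$, and Markov's inequality applies.

\section{About the solution}

We begin with the symmetries. Let $X$ solve (\ref{eq}) and put $X'_{t,s}=T^{-\alpha}S^{-\beta}X_{Tt,Ss}$. By the self-similarity of $B$ and the homogeneity of $b$, the field $X'$ solves (\ref{eq}) with parameter
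\begin{equation}\label{lambda}
\lambda=\theta\,T^{\kappa_1}S^{\kappa_2}.
\end{equation}
Its Brownian sheet is $(TS)^{-1/2}W_{Tt,Ss}$, and (\ref{T}) gives $\lambda Q'_{t,s}=\theta(TS)^{1/2}Q_{Tt,Ss}$. Therefore
\begin{equation}\label{scal}
(\cM'_{t,s},\cI'_{t,s})=(\cM_{Tt,Ss},\cI_{Tt,Ss}).
\end{equation}
A large rectangle is thus equivalent to a large parameter on the unit square. The choices $T=e^{r/\kappa_1}$, $S=e^{-r/\kappa_2}$ leave the parameter unchanged. We call them \emph{boosts}.

\subsection{The Brownian sheet}

Assume (B). Until Theorem \ref{tsol} we take $\theta=1$ and replace $b$ by $b_n=b\varsigma_n$, where $\varsigma_n\in C_c^\infty(\R\setminus\{0\})$ and $0\le\varsigma_n\uparrow1$ on $\R\setminus\{0\}$. Let $V_n(x)=\int_0^xb_n\ge0$. The truncated equation has a unique strong solution. Call its law $\PP^n$, and let $Z^n$ be its density with respect to $\PP_0$. Define
\[
\cW^n_{T,S}=\int_0^T\!\!\int_0^SX_{t,s}b_n(X_{t,s})\frac{ds\,dt}{ts},\qquad
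\cB^n_{T,S}=\int_0^TV_n(X_{t,S})\frac{dt}t+\int_0^SV_n(X_{T,s})\frac{ds}s .
\]

We change variables by
\[
t=e^{\sigma+y},\qquad s=e^{\sigma-y},\qquad \ell_\sigma=\sqrt2e^\sigma,\qquad X_{t,s}=\ell_\sigma w(\sigma,y).
\]
Then $dt\,ds=\ell_\sigma^2\,d\sigma\,dy$, and $dW=\ell_\sigma\,d\xi$ for a white noise $\xi$. The rectangle $[0,T]\times[0,S]$ becomes a cone $\cC=\{|y-y_*|\le\sigma_*-\sigma\}$. Put $\Psi(\sigma,w)=2V_n(\ell_\sigma w)$ and $F=\partial_w\Psi$. The equation becomes
\begin{equation}\label{mild}
w=G*\big(2\xi-F(\sigma,w)\big),\qquad G(\sigma,y)=\tfrac12e^{-\sigma}1_{\{|y|\le\sigma\}},
\end{equation}
which is the mild form of $((\partial_\sigma+1)^2-\partial_y^2)w+F=2\xi$. We record that
\begin{equation}\label{F}
\partial_\sigma\Psi=wF\ge0,\qquad|F|\le2\ell_\sigma^m|w|^p,\qquad
\cW^n_{T,S}=\int_{\cC}wF\,d\sigma\,dy,\qquad\cB^n_{T,S}=\int_{\partial\cC}\Psi\,dy .
\end{equation}
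Also $|F|\le C_ne^\sigma$ and $|\partial_wF|\le C_ne^{2\sigma}$.

\begin{lemma}\label{lrev}
For every Borel function $g\ge0$,
\[
\E^n\big[e^{-\cW^n_{T,S}}g(X_{T,S})\big]=\E_0\big[e^{-\cB^n_{T,S}}g(X_{T,S})\big].
\]
\end{lemma}
\proof Under $\PP_0$ the field $w=2G*\xi$ is stationary Gaussian, with covariance $\frac12e^{-\max(|\sigma|,|y|)}$. Its law is invariant under $\sigma\mapsto-\sigma$. Hence $\xi^-=\frac12((\partial_\sigma-1)^2-\partial_y^2)w$ is also a white noise, and $w(\sigma,y)$ is a Wiener integral of $\xi^-$ over the forward cone of $(\sigma,y)$. Moreover $\xi-\xi^-=2\partial_\sigma w$. We claim the following forward--backward formula, in the spirit of \cite{LZ}:
\begin{equation}\label{fb}
\frac12\int_{\cC}F\,d\xi-\frac12\int_{\cC}F\,d\xi^-=\cB^n_{T,S}-\cW^n_{T,S}.
\end{equation}
The first integral is a forward It\^o integral in $\sigma$ and the second a backward one.

Both sides are in $L^2(\PP_0)$. So it suffices to test them against the total family
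\[
Y=\exp\big(\langle w,\phi\rangle-\tfrac12\E_0\langle w,\phi\rangle^2\big),\qquad\phi\in C_c^\infty(\R^2).
\]
Weighting by $Y$ shifts $w$ by a smooth deterministic function $h$ with bounded derivatives. It shifts $\xi$ and $\xi^-$ by bounded functions whose difference is $2\partial_\sigma h$. The It\^o integrals against the recentred noises have mean zero. The weighted mean of the left side is therefore
\[
\int_{\cC}\E_0F(\sigma,w+h)\,\partial_\sigma h
=\int_{\cC}\Big(\frac{\partial}{\partial\sigma}\big[\E_0\Psi(\sigma,w+h)\big]-\E_0(\partial_\sigma\Psi)(\sigma,w+h)\Big).
\]
The equality holds because the law of $w(\sigma,y)$ does not depend on $\sigma$. Integrating in $\sigma$ and using (\ref{F}), we obtain the weighted mean of the right side. This proves (\ref{fb}).

Now $Z^n=\exp(-\frac12\int_{\cC}F\,d\xi-\frac18\int_{\cC}F^2)$. Let $Z^-$ be the same expression with $\xi^-$. By (\ref{fb}), $Z^ne^{-\cW^n_{T,S}}=Z^-e^{-\cB^n_{T,S}}$. The values of $w$ on $\partial\cC$ depend only on $\xi^-$ outside $\cC$. Given that part of the noise, $Z^-$ has mean one, since $\int_{\cC}F^2$ is bounded. The lemma follows. \qed

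Equation (\ref{mild}) is a damped wave equation. If $\Psi$ did not depend on $\sigma$, it would preserve a Gibbs measure, as in \cite{GKOT}. We control the effect of the growing potential by a relative entropy, following the idea of \cite{Ya}, and add a cross term as in hypocoercivity \cite{Vi}. The cross term is built from translation-invariant soft thresholding, a device from signal denoising \cite{CD}.

\begin{prop}\label{pent}
Let $\Lambda=(ts)^{m/(m+2)}$. Uniformly in $n$,
\[
\E^nV_n(X_{t,s})+\E^n\cW^n_{t,s}\le C(\Lambda+\sqrt\Lambda),
\]
and under $\PP^n$ the variable $X_{t,s}$ has a density bounded by $C\sqrt{(1+\Lambda)/(ts)}$.
\end{prop}
\proof Write $\Lambda(\sigma)=e^{2m\sigma/(m+2)}$ and $\omega(\sigma)=\Lambda(\sigma)+\Lambda(\sigma)^{1/2}$. Let $e^{2\sigma_*}=ts$.

\step{Step 1: a finite-dimensional system.} Fix $\sigma_0<\min(0,\sigma_*)$, then $R\ge1/\Lambda(\sigma_0)$, then $N$ large. On the circle of length $R$, let $\Pi$ be the projection onto real trigonometric polynomials with frequencies $k\in(2\pi/R)\mathbb Z$, $|k|\le N$. Norms without subscript, inner products and gradients refer to $L^2$ of the circle. On the range of $\Pi$ consider
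\[
dw=v\,d\sigma,\qquad dv=-\big(2v+(1-\partial_y^2)w+\Pi F(\sigma,w)\big)d\sigma+2\,\Pi\xi(d\sigma).
\]
Start it at time $\sigma_0$ from the Gaussian law $\mu\propto\exp(-\frac12\|v\|^2-\frac12\|w\|_{H^1}^2)$, which is invariant when $F=0$. The law of the solution is translation invariant in $y$.

Let $\cU=\int\Psi(\sigma,w)\,dy$, and write the law at time $\sigma$ as $ge^{-\cU}\mu$. The Fokker--Planck equation reads
\[
\partial_\sigma g=-v\cdot\nabla_wg+\big((1-\partial_y^2)w+\nabla\cU\big)\cdot\nabla_vg+2(\Delta_v-v\cdot\nabla_v)g+(\partial_\sigma\cU)g .
\]
On bounded time intervals $\cU$ and all its derivatives are bounded. By the Feynman--Kac formula, $g$ is smooth, bounded away from $0$ and $\infty$, and has bounded derivatives in $(w,v)$. This justifies the integrations by parts below. Set
\[
H=\frac{\mathrm{Ent}(ge^{-\cU}\mu\,|\,\mu)}R,\quad \cF=H+\frac{\E\,\cU}R=\frac{\E\log g}R,\quad
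\cD=\frac{\E\|\nabla_v\log g\|^2}R,\quad q=\frac{\E\langle w,F\rangle}R .
\]
The first two terms of the Fokker--Planck equation form a vector field that preserves $e^{-\cU}\mu$. Together with (\ref{F}) this gives
\begin{equation}\label{dF}
\cF'=-2\cD+q,\qquad 0\le H\le\cF,\qquad q\ge0,\qquad\cF(\sigma_0)\le Ce^{m\sigma_0}\le C\omega(\sigma_0).
\end{equation}

\step{Step 2: the thresholding functional.} Fix $\sigma_1\in[\sigma_0,\sigma_*]$. In Steps 2 and 3, $\Lambda$ means $\Lambda(\sigma_1)$. Take a smooth dyadic partition $\sum_{j\ge0}a_j^2=1$ by even functions. Here $a_0$ is supported in $[-2,2]$, and for $j\ge1$ the function $a_j=a(2^{-j}\cdot)$ is supported in $\{2^{j-1}\le|k|\le2^{j+1}\}$. Let $\pi_j$ be the Fourier multiplier $a_j(k/\Lambda)$. These operators are uniformly bounded on $L^\infty$.

Let $\phi$ be smooth and even, with $\phi=0$ on $[-1,1]$, $0\le\phi''\le1$, and $\phi''=1$ outside $[-2,2]$. Then
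\begin{equation}\label{phi}
|x-\phi'(x)|\le2,\qquad\phi(x+h)\le x^4+h^2,\qquad\phi''(x+h)\le16x^4+4h^2 .
\end{equation}
For a constant $K\ge1$ chosen later, put $M_j=K\Lambda^{-1/2}2^{-j/8}$ and
\[
\Phi(w)=\frac12\|\pi_0w\|^2+\sum_{j\ge1}M_j^2\int\phi(\pi_jw/M_j)\,dy,\qquad\varphi(\sigma)=\frac{\E\Phi(w(\sigma))}R .
\]
We have $\Phi\ge0$ and $0\le\nabla^2\Phi\le\mathrm{Id}$, and hence $\|\nabla\Phi\|^2\le2\Phi$. We claim that
\begin{gather}
\langle\nabla\Phi,(1-\partial_y^2)w\rangle\ge0,\qquad\|w-\nabla\Phi\|_\infty\le CK\Lambda^{-1/2},\label{P1}\\
\varphi\le2H+C\Lambda^{1/2},\qquad R^{-1}\E\tr\nabla^2\Phi\le C\Lambda+CK^{-2}H.\label{P2}
\end{gather}
For the first inequality, the term $j=0$ is $\|\pi_0w\|_{H^1}^2$. With $x=\pi_jw/M_j$, the term $j\ge1$ is $M_j^2\int(x\phi'(x)+\phi''(x)(\partial_yx)^2)\,dy\ge0$.

For the second, $w-\nabla\Phi=\sum_{j\ge1}\Pi\pi_jr_j$ with $\|r_j\|_\infty\le2M_j$, by (\ref{phi}). The terms with $2^{j+1}\Lambda\le N$ are unaffected by $\Pi$ and contribute at most $CK\Lambda^{-1/2}$. The others contribute at most $CK\Lambda^{-1/2}(\Lambda/N)^{1/8}\log(2+NR)$. This is at most $K\Lambda^{-1/2}$ once $N$ is large in terms of $R$ and $\sigma_*$.

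For (\ref{P2}), use (\ref{tal}) to write $w=\psi+h$ in law, where $\psi$ has the $w$-marginal of $\mu$ and $\E\|h\|_{H^1}^2\le2RH$. Since $R\ge1$ and $R\Lambda\ge1$, we have $R^{-1}\sum_ka_j(k/\Lambda)^2\le C2^j\Lambda$. The Gaussian variable $\pi_j\psi(y)$ has variance $s_j^2\le R^{-1}\sum_ka_j(k/\Lambda)^2/(1+k^2)$. Thus
\[
s_0^2\le C\min(1,\Lambda),\qquad s_j^2\le C\min\big(1,(2^j\Lambda)^{-1}\big)\quad(j\ge1).
\]
In particular $s_j^4\le C(2^j\Lambda)^{-1/2}$ for $j\ge1$, and (\ref{phi}) gives
\[
\varphi\le s_0^2+3\sum_{j\ge1}M_j^{-2}s_j^4+R^{-1}\E\|h\|^2\le C\Lambda^{1/2}+2H .
\]
In the same way,
\begin{align*}
\frac{\E\tr\nabla^2\Phi}R&\le C\Lambda+C\sum_{j\ge1}2^j\Lambda\Big(\frac{s_j^4}{M_j^4}+\frac{\E\|\pi_jh\|^2}{RM_j^2}\Big)\\
&\le C\Lambda\sum_{j\ge0}2^{-j/2}+\frac C{K^2R}\sum_{j\ge1}(2^j\Lambda)^2\,\E\|\pi_jh\|^2 .
\end{align*}
The last sum is at most $4\E\|h\|_{H^1}^2$. This proves (\ref{P2}).

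\step{Step 3: a Lyapunov function.} We have $R\varphi'=\E\langle\nabla\Phi,v\rangle$. The function $\exp(\pm2\langle\nabla\Phi,v\rangle-2\|\nabla\Phi\|^2)$ has $\mu$-mean one. So (\ref{ent}) gives $|\varphi'|\le\frac12H+2\varphi$. With (\ref{P2}), the function $\cL=\cF+\frac32(\varphi'+2\varphi)$ satisfies
\begin{equation}\label{L}
\tfrac14\cF\le\cL\le14\cF+C\Lambda^{1/2}.
\end{equation}
Put $\Sigma=\nabla^2\Phi$. Gaussian integration by parts in $v$ gives
\[
\E\langle v,\Sigma v\rangle=\E\tr\Sigma+\E\langle\nabla_v\log g,\Sigma v\rangle .
\]
Since $\|\Sigma v\|^2\le\langle v,\Sigma v\rangle$, it follows that $\E\langle v,\Sigma v\rangle\le R\cD+2\E\tr\Sigma$. By It\^o's formula and (\ref{P1}),
\begin{align*}
\varphi''+2\varphi'&=R^{-1}\E\big[\langle v,\Sigma v\rangle-\langle\nabla\Phi,(1-\partial_y^2)w\rangle-\langle\nabla\Phi,F\rangle\big]\\
&\le\cD+2R^{-1}\E\tr\Sigma-q+CK\Lambda^{-1/2}\,\E|F(\sigma,w(\sigma,0))| .
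\end{align*}
The quantity $CK\Lambda^{-1/2}|F|-\frac16wF$ is positive only when $|w|\le6CK\Lambda^{-1/2}$. By (\ref{F}), for $\sigma\le\sigma_1$ it is at most $C_Ke^{m\sigma_1}\Lambda^{-m/2}=C_K\Lambda$. Combining this with (\ref{dF}) and (\ref{P2}), we get
\[
\cL'+\tfrac14q\le CK^{-2}H+C_K\Lambda\qquad\text{on }[\sigma_0,\sigma_1].
\]
By (\ref{L}) we can fix $K$ so that $CK^{-2}H\le\cL/18$. Let $\sigma'=\max(\sigma_0,\sigma_1-18)$. Gronwall's lemma and (\ref{L}) yield
\[
\cF(\sigma_1)+\int_{\sigma'}^{\sigma_1}q\le56e\,\cF(\sigma')+C\omega(\sigma_1).
\]
Now $\omega(\sigma-18)\le e^{-6}\omega(\sigma)$ and $56e^{-5}<\frac12$. With the initial bound in (\ref{dF}), the finite number $\Gamma=\sup_{[\sigma_0,\sigma_*]}\cF/\omega$ satisfies $\Gamma\le\Gamma/2+C$. Hence
\begin{equation}\label{main}
\cF(\sigma_1)+\int_{\sigma'}^{\sigma_1}q\le C\omega(\sigma_1),
\end{equation}
with $C$ independent of $n,N,R,\sigma_0,\sigma_1,\sigma_*$.

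\step{Step 4: removing the cutoffs.} Let $\xi^R$ be the periodic extension of $\xi$ from $\{|y|\le R/2\}$, and let $\psi^R=2G*\xi^R$. The system of Step 1 can be realized as
\[
w=\Pi\psi^R-G*(1_{\{\sigma>\sigma_0\}}\Pi F(\sigma,w)).
\]
We take three successive limits, each justified by Gronwall's lemma and the bounds following (\ref{F}). As $N\to\infty$, the solution converges in $L^2$ of $\Omega$ times the circle to the solution without $\Pi$. By translation invariance, its one-point laws converge. As $R\to\infty$, $\psi^R\to2G*\xi$ in $L^2(\Omega)$ locally uniformly, and $w(\sigma,y)$ depends on $\psi^R$ only in a bounded triangle. As $\sigma_0\to-\infty$, the distance to the solution of (\ref{mild}) is $O(e^{\sigma_0})$.

Thus the one-point laws converge to those of (\ref{mild}). The functions $\Psi$ and $wF$ are bounded and continuous in $w$, so the bounds on $\E\Psi$ and $q$ in (\ref{main}) pass to the limit. The first assertion follows, since
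\[
\E^n\cW^n_{t,s}=\int_{-\infty}^{\sigma_*}2(\sigma_*-\sigma)q(\sigma)\,d\sigma\le C\sum_{i\ge0}(i+1)e^{-6i}\omega(\sigma_*).
\]

\step{Step 5: the density.} Let $f\ge0$ be continuous with compact support. For the system of Step 1, (\ref{ent}) and (\ref{main}) give
\[
\E f(w(\sigma_*,0))\le C\omega(\sigma_*)+R^{-1}\log\E\exp\int_0^Rf(\Pi\psi^R(0,y))\,dy .
\]
Let $\mathsf H=-\frac12\frac{d^2}{dx^2}+\frac12x^2$. The field $\psi^R(0,\cdot)$ is the periodic oscillator process. By the Feynman--Kac trace formula \cite{Si}, the last expectation tends to $\tr e^{-R(\mathsf H-f)}/\tr e^{-R\mathsf H}$ as $N\to\infty$. As $R\to\infty$, the last term then tends to $\frac12-\inf\mathrm{spec}(\mathsf H-f)$. The inequality $\|u\|_\infty^2\le\|u\|_2\|u'\|_2$ shows that $\mathsf H-f\ge-\frac12\|f\|_1^2$. So the solution of (\ref{mild}) satisfies
\[
\E f(w(\sigma_*,0))\le C\omega(\sigma_*)+\tfrac12+\tfrac12\|f\|_1^2 .
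\]
Optimizing over multiples of $f$ gives $\E f(w(\sigma_*,0))\le\|f\|_1\sqrt{1+2C\omega(\sigma_*)}$. Since $X_{t,s}=\sqrt{2ts}\,w$, the proof is complete. \qed

We return to the drift $\theta b$, and set
\[
\cW_{T,S}=\theta\int_0^T\!\!\int_0^S|X_{t,s}|^m\frac{ds\,dt}{ts},\qquad
\cB_{T,S}=\frac\theta m\Big(\int_0^T|X_{t,S}|^m\frac{dt}t+\int_0^S|X_{T,s}|^m\frac{ds}s\Big).
\]

\begin{theorem}\label{tsol}
Assume (B) and let $\theta>0$. Equation (\ref{eq}) has a global weak solution, unique in law, with density (\ref{Z}). For every Borel function $g\ge0$,
\begin{equation}\label{jar}
\E_\theta\big[e^{-\cW_{T,S}}g(X_{T,S})\big]=\E_0\big[e^{-\cB_{T,S}}g(X_{T,S})\big].
\end{equation}
With $\Lambda=(\theta^2(ts)^m)^{1/(m+2)}$ we have $\theta\,\E_\theta|X_{t,s}|^m+\E_\theta\cW_{t,s}\le C(\Lambda+\sqrt\Lambda)$, and $X_{t,s}$ has a density bounded by $C\sqrt{(1+\Lambda)/(ts)}$.
\end{theorem}
\proof By scaling we may take $\theta=1$. Let $J^n=\int_0^T\int_0^Sb_n(X)^2$. Since $\cW^n$ is nondecreasing in each variable, Lemma \ref{lrev} gives
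\[
\E^n\big[e^{-\cW^n_{T,S}}J^n\big]\le\int_0^T\int_0^S\E_0|X_{t,s}|^{2p}\,ds\,dt<\infty .
\]
By Proposition \ref{pent}, the laws of $\cW^n_{T,S}$ under $\PP^n$ are tight. Hence so are those of $J^n$, and those of $\log Z^n=-\iint b_n(X)\,dW+\frac12J^n$. This says that $\E_0[Z^n;Z^n>K]\to0$ as $K\to\infty$, uniformly in $n$.

Also $Z^n\to Z_1$ in $\PP_0$-probability. So the convergence holds in $L^1$, and $\E_0Z_1=1$. Existence and uniqueness follow as in Section 2, and $\PP^n\to\PP_1$ in total variation on each rectangle. Finally $V_n\uparrow|\cdot|^m/m$, $\cW^n\uparrow\cW$ and $\cB^n\uparrow\cB$. Therefore Lemma \ref{lrev} (first for bounded $g$) and Proposition \ref{pent} pass to the limit. \qed

\subsection{The fractional sheet}

Assume (F). Its two inequalities allow us to fix $\alpha'<\alpha$ and $\beta'<\beta$, with $0<\alpha'\le\beta'$, such that
\begin{equation}\label{prime}
\frac{\gamma_1}{\alpha'}+\frac{\gamma_2}{\beta'}<p,\qquad
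\rho_0:=\frac{1-\alpha'+(\alpha+\beta)p/m}{1-\alpha'+\alpha'p}<\frac2m .
\end{equation}

\begin{prop}\label{pfrac}
Under (F), equation (\ref{eq}) has a global weak solution, unique in law, with density (\ref{Z}). For $\lambda\ge1$ and $t,s\in(0,2]$,
\[
\E_\lambda(\lambda Q_{t,s})^2\le C\lambda^{2\rho_0}t^{-2\gamma_1}s^{-2\gamma_2}.
\]
\end{prop}
\proof We have $|b(x)-b(y)|\le2|x-y|^p$. The sheet $B$, and every continuous solution, is $\alpha'$-H\"older in $t$ and $\beta'$-H\"older in $s$. By Lemma \ref{lup}, $J_{T,S}$ is at most a constant depending on $T,S$ times the $2p$-th power of this H\"older norm. Since $p<1$, Fernique's theorem gives Novikov's condition. The first assertion follows.

\step{Splitting the noise.} On $[0,4]^2$ write $B=\sum_{i,j\ge0}B^{ij}$, where $B^{ij}$ is the level $(i,j)$ of the tensor Faber--Schauder expansion. Each $B^{ij}$ vanishes on the axes. Its coefficients are combinations of at most four rectangular increments, with sides of order $2^{-i}$ and $2^{-j}$. A Gaussian union bound gives a variable $\Upsilon\ge1$, with all moments finite, such that
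\[
\|\partial_t^k\partial_s^lB^{ij}\|_\infty\le\Upsilon(1+i+j)2^{(k-\alpha)i+(l-\beta)j},\qquad k,l\in\{0,1\}.
\]
Define $n\ge1$ by $n^{1-\alpha'+\alpha'p}=\lambda$. Let $B^<$ be the sum over $2^{i+j}\le n$, and $B^>=B-B^<$. Then
\[
\|\partial_t\partial_sB^<\|_\infty\le C\Upsilon n^{1-\alpha'},\qquad\|B^>\|_\infty\le C\Upsilon n^{-\alpha'},
\]
and $B^>$ is $\alpha'$-H\"older in $t$ and $\beta'$-H\"older in $s$ with constant $C\Upsilon$. The field $Y=X-B^>$ vanishes on the axes and satisfies
\[
\partial_t\partial_sY+\lambda b(Y)=g,\qquad\|g\|_\infty\le C\Upsilon(n^{1-\alpha'}+\lambda n^{-\alpha'p})\le C\Upsilon n^{1-\alpha'}.
\]

\step{The energy flux.} Almost everywhere,
\[
\partial_s\big(\tfrac12(\partial_tY)^2\big)+\partial_t\big(\tfrac\lambda m|Y|^m\big)=g\,\partial_tY .
\]
Integration over rectangles and Gronwall's lemma give $\|\partial_tY(\cdot,s)\|_{L^2[0,t]}\le\|g\|_\infty s\sqrt t$. Now fix $t,s\in(0,2]$ and consider the arc
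\[
z_r=(te^{r/\kappa_1},se^{-r/\kappa_2}),\qquad 0\le r\le\kappa_1\log2 .
\]
Integrate the same identity over the union of the rectangles $[0,z_r]$. The boundary terms vanish on the axes and are nonnegative elsewhere. The right side is at most $C\|g\|_\infty^2ts^2$. The same argument applies with $t$ and $s$ exchanged. Along the arc, $|dt|$ and $|ds|$ are comparable to $t\,dr$ and $s\,dr$. Therefore
\begin{equation}\label{flux}
\int\big((\partial_tY)^2+(\partial_sY)^2+\lambda|Y|^m\big)(z_r)\,dr\le C\Upsilon^2n^{2-2\alpha'}.
\end{equation}

\step{Pointwise moments.} A boost preserves the law of $X$ up to a factor, which is bounded above and below for $r$ in our range. So the $m$-th moments of $X$ and of its increments are comparable to their averages over $r$. Put $A=n^{1/m-\alpha'}$, so that $\lambda A^m=n^{2-2\alpha'}$. From (\ref{flux}), Minkowski's inequality and the bounds on $B^>$, we get on $[0,2]^2$
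\[
\|X_{t,s}\|_{L^m(\Omega)}\le CA,\qquad\|X_{t,s}-X_{t',s}\|_{L^m(\Omega)}\le C\big(n^{1-\alpha'}|t-t'|+|t-t'|^{\alpha'}\big).
\]
The same holds for increments in $s$, with $|s-s'|^{\beta'}$ as last term. Let $h=n^{-p/m}$. Then $A/h=n^{1-\alpha'}$ and $Ah^{-\beta'}\ge Ah^{-\alpha'}=n^{(1-\alpha')/m}\ge1$. Treating increments shorter and longer than $h$ separately, we find
\[
\|X_{t,s}-X_{t',s'}\|_{L^m(\Omega)}\le CA\big((|t-t'|/h)^{\alpha'}+(|s-s'|/h)^{\beta'}\big).
\]
Since $2p\le m$, Lemma \ref{lup} applies in $L^2(\Omega)$ to $b(X)/(CA^p)$, with $a_1=\alpha'p$ and $a_2=\beta'p$. It remains to note that $\lambda A^ph^{-\gamma_1-\gamma_2}=\lambda^{\rho_0}$. \qed

\section{Asymptotic behavior of the estimator}

By (\ref{err}) and (\ref{scal}), it is enough to study $\cM$ and $\cI$ on a fixed square under $\PP_\lambda$, as $\lambda\to\infty$. Define
\[
\rho=\frac6{p+3}\ \text{ in case (B)},\qquad\rho=\frac2{p+1}\ \text{ in case (F)}.
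\]
Below, $\eta\in(0,\rho)$ is a small constant depending only on $p,\alpha,\beta$, and $\lambda\ge4$. We first bound the denominator from below.

\begin{prop}\label{pA}
For all $\eps\in(0,1]$, $\ \PP_\lambda(\cI_{1,1}\le\eps\lambda^\rho)\le C\eps^\eta$.
\end{prop}
\proof In case (B) put $Y=\lambda^{1/(m+2)}X$. Then $\cI_{1,1}=\lambda^\rho\int_{[0,1]^2}|Y|^{2p}$. By Theorem \ref{tsol}, $Y$ has uniformly bounded densities on $[\frac12,1]^2$. So (\ref{small}) bounds the probability by $C\eps^{1/(2p)}$.

In case (F) let $h=\lambda^{-2/m}\le\frac14$, and suppose that $\cI_{1,1}\le\eps\lambda^\rho=\eps/h$. By Lemma \ref{llow},
\[
\|b(X)\|_{L^2}+h^{-\gamma_1}\|\Delta_hb(X)\|_{L^2}\le C\lambda^{-1}\sqrt{\eps/h}=C\sqrt\eps\,h^{p/2}.
\]
We have $|x-y|^p\le C(|b(x)|+|b(y)|)^{1-p}|b(x)-b(y)|^p$. H\"older's inequality therefore gives
\[
\int_0^{1-h}\int_0^1|\Delta_hX|^p\,ds\,dt\le C\sqrt\eps\,h^{p/2+\gamma_1p}=C\sqrt\eps\,h^{\alpha p}.
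\]
On $U=[0,\frac12]\times[\frac12,1]$, equation (\ref{eq}) gives
\[
\Delta_h^2(X-B)_{t,s}=-\lambda\int_t^{t+h}\int_0^s\Delta_hb(X).
\]
The $L^2(U)$ norm of this function is at most $Ch^{1+\gamma_1}\sqrt{\eps/h}=C\sqrt\eps\,h^\alpha$. By the subadditivity of $|\cdot|^p$,
\[
\int_U|h^{-\alpha}\Delta_h^2B|^p\le C\eps^{p/2}.
\]
But $h^{-\alpha}\Delta_h^2B_{t,s}$ is Gaussian with variance $(4-4^\alpha)s^{2\beta}\ge c$ on $U$. By (\ref{small}), the last event has probability at most $C\sqrt\eps$. \qed

The upper bound is allowed to be much larger than the lower one.

\begin{prop}\label{pB}
There is an adapted field $\chi$ with values in $\{0,1\}$ such that
\[
\PP_\lambda(\chi\equiv1\text{ on }[0,2]^2)\ge1-C\lambda^{-\eta},\qquad
\E_\lambda\big[\chi_{t,s}(\lambda Q_{t,s})^2\big]\le C\lambda^{2\rho-\eta}t^{-2\gamma_1}s^{-2\gamma_2}
\]
for all $t,s\in(0,2]$.
\end{prop}
\proof In case (F) take $\chi=1$ and use Proposition \ref{pfrac} with (\ref{prime}).

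In case (B) let $K=\lambda^{2\rho/5}$ and $\chi_{t,s}=1_{\{\cW_{t,s}\le K\}}$. Theorem \ref{tsol} gives
\begin{equation}\label{mom}
\E_\lambda\cW_{2,2}\le C\lambda^{\rho/3},\qquad\|X_{t,s}\|_{L^m(\Omega)}\le C\lambda^{-1/(m+2)}.
\end{equation}
The first claim follows from Markov's inequality. By (\ref{jar}), for $x>0$,
\[
\PP_\lambda(\chi_{t,s}|X_{t,s}|>x)\le e^K\,\E_0\big[e^{-\cB_{t,s}};|X_{t,s}|>x\big].
\]
Under $\PP_0$, the process $r\mapsto X_{rt,s}$ is a Brownian motion with variance parameter at most $4$. Put $h=\lambda^{-1/2}x^{1-m/2}$, so that $x^2/h=\lambda hx^m=\sqrt\lambda\,x^{(m+2)/2}$.

If $h\ge1$, the last expectation is at most $2e^{-x^2/8}\le2e^{-x^2/(8h)}$. Suppose $h<1$. The Brownian motion moves by more than $x/2$ from its final value during $[1-h,1]$ with probability at most $2e^{-x^2/(32h)}$. Outside this event, $|X_{t,s}|>x$ implies $\cB_{t,s}\ge c\lambda hx^m$. In all cases,
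\[
\PP_\lambda(\chi_{t,s}|X_{t,s}|>x)\le3\exp\big(K-c\sqrt\lambda\,x^{(m+2)/2}\big).
\]
Hence $(\E_\lambda|\chi_{t,s}X_{t,s}|^q)^{1/q}\le C_q(K^2/\lambda)^{1/(m+2)}$ for every $q>0$. By H\"older's inequality and (\ref{mom}),
\[
\lambda^2\,\E_\lambda\big[\chi|X|^{2p}\big]\le\lambda^2\big(\E_\lambda|X|^m\big)^{p/m}\big(\E_\lambda|\chi X|^{pm}\big)^{1/m}\le C\lambda^\rho K^{2p/(p+3)}\le C\lambda^{9\rho/5}.
\]
This is the second claim. \qed

We can now prove consistency.

\begin{theorem}\label{tcons}
Assume (B) or (F), and let $\theta>0$. Then $\widehat\theta_{T,S}\to\theta$ almost surely as $T,S\to\infty$. Moreover
\[
\widehat\theta_{T,S}-\theta=O_P\big((T^{\kappa_1}S^{\kappa_2})^{-\rho/2}\big),
\]
uniformly for $\theta$ in compact subsets of $(0,\infty)$. In case (B) this is (\ref{rate}).
\end{theorem}
\proof On the event $\{\chi\equiv1\}$, the field $\cM$ coincides with the square integrable two-parameter martingale $\iint\chi\lambda Q\,dW$. By Cairoli's maximal inequality \cite{CW}, the supremum of this martingale over $[0,2]^2$ has second moment at most $16\,\E_\lambda\iint\chi(\lambda Q)^2\le C\lambda^{2\rho-\eta}$. Using Propositions \ref{pA} and \ref{pB}, outside an event of probability $C\lambda^{-c}$ we have
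\[
\sup_{[0,2]^2}|\cM|\le\lambda^{\rho-\eta/4},\qquad\cI_{1,1}\ge\lambda^{\rho-\eta/8},\qquad\text{and so}\qquad\sup_{[1,2]^2}\frac{|\cM|}{\cI}\le\lambda^{-\eta/8}.
\]
By (\ref{scal}), this bounds the relative error on $[2^i,2^{i+1}]\times[2^j,2^{j+1}]$ under $\PP_\theta$, with $\lambda=\theta2^{i\kappa_1+j\kappa_2}$. The exceptional probabilities are summable over $i,j\ge0$. The Borel--Cantelli lemma gives strong consistency.

Let $r=\lambda^{\rho/2}$. The process $t\mapsto\cM_{t,1}$ is a continuous local martingale with bracket $\cI_{t,1}$. So $\exp(\pm\cM_{1,1}/r-\cI_{1,1}/(2r^2))$ has mean at most one. With probability at least $1-2e^{-y}$,
\[
r\,\frac{|\cM_{1,1}|}{\cI_{1,1}}\le\frac12+y\,\frac{r^2}{\cI_{1,1}}.
\]
By Proposition \ref{pA} the left side is bounded in probability, uniformly in $\lambda\ge4$. We conclude by (\ref{err}) and (\ref{scal}). In case (B), $\kappa_1=\kappa_2=m/2$, which gives (\ref{rate}). \qed

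\section{Asymptotic normality of the estimator}

Put $\zeta_{T,S}=\sqrt{J_{T,S}}(\widehat\theta_{T,S}-\theta)=-\cM_{T,S}/\sqrt{\cI_{T,S}}$. The first lemma concerns a randomized parameter.

\begin{lemma}\label{lbayes}
Fix $C_0>1$. Let $I_\lambda\subset[\lambda,C_0\lambda]$ be intervals with $|I_\lambda|\lambda^{\rho/2-1}\to\infty$. Let $\vartheta$ be uniform on $I_\lambda$ and, given $\vartheta$, let $X$ have law $\PP_\vartheta$ on $[0,1]^2$. As $\lambda\to\infty$, the total variation distance between $N(0,1)$ and the conditional law of $\sqrt{J_{1,1}}(\vartheta-\widehat\theta_{1,1})$ given $X$ tends to zero in probability.
\end{lemma}
\proof Drop the subscripts. As a function of $\vartheta$, the likelihood (\ref{Z}) is proportional to $\exp(-\frac12J(\vartheta-\widehat\theta)^2)$. The conditional law is therefore $N(0,1)$ conditioned on the interval $\sqrt J(I_\lambda-\widehat\theta)$.

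By Proposition \ref{pA} and the proof of Theorem \ref{tcons}, both $J^{-1/2}$ and $\widehat\theta-\vartheta$ are $O_P(\lambda^{1-\rho/2})$. The distance from $\vartheta$ to the ends of $I_\lambda$, divided by $\lambda^{1-\rho/2}$, tends to infinity in probability. So the ends of the conditioning interval tend to $-\infty$ and $+\infty$ in probability. \qed

The second lemma shows that a thin strip carries little information. Proposition \ref{pB} is strong enough only for the corner of the strip. The boosts handle the rest.

\begin{lemma}\label{lstrip}
Let $\delta=\lambda^{-\rho/2+\eta/4}$. Under $\PP_\lambda$, $\ \cI_{e^{\delta/\kappa_1},1}/\cI_{1,1}\to1$ in probability as $\lambda\to\infty$.
\end{lemma}
\proof For integers $k,l$, write $\cI[k,l]$ for the value of $\cI$ at $(e^{k\delta/\kappa_1},e^{l\delta/\kappa_2})$. By boost invariance, the law of this array is unchanged by the shift $(k,l)\mapsto(k+1,l-1)$. Let $n=\lceil\lambda^{\eta/4}\rceil$, so that $n\delta\to0$. Split the strip as
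\[
\cI[1,0]-\cI[0,0]=\big(\cI[1,-n]-\cI[0,-n]\big)+\mathcal R .
\]
Here $\mathcal R$ is the integral of $(\lambda Q)^2$ over a rectangle near $(1,1)$ of area at most $Cn\delta^2$. By Proposition \ref{pB},
\[
\mathcal R=O_P(n\delta^2\lambda^{2\rho-\eta})=O_P(\lambda^{\rho-\eta/4}).
\]
So $\mathcal R/\cI[0,0]\to0$ in probability, by Proposition \ref{pA}.

Fix $\eps>0$. For $0\le k<n$, the events
\[
E_k=\big\{\cI[k+1,-n-k]-\cI[k,-n-k]>\eps\,\cI[k,-k]\big\}
\]
all have the same probability. We must show that it tends to zero. Put $j_k=\cI[k,-n]$. Since $\cI$ is the distribution function of a positive measure, $j_k$ is nondecreasing, and on $E_k$
\[
j_{k+1}-j_k\ge\cI[k+1,-n-k]-\cI[k,-n-k]>\eps\,\cI[k,-k]\ge\eps j_k .
\]
Hence at most $\log(j_n/j_0)/\log(1+\eps)$ of the events occur. By Proposition \ref{pA} with parameter $\lambda e^{-n\delta}$, and by Proposition \ref{pB}, we have $1\le j_0\le j_n\le\lambda^{2\rho}$ with probability tending to one. Consequently
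\[
\PP_\lambda(E_0)=\frac1n\,\E_\lambda\sum_{k<n}1_{E_k}\le\frac{2\rho\log\lambda}{n\log(1+\eps)}+o(1),
\]
which tends to zero. \qed

We come to the main result.

\begin{theorem}\label{tclt}
Assume (B) or (F). Let $I=[\theta_1,\theta_2]$ with $0<\theta_1<\theta_2$, and let $\mathcal N$ be a standard normal variable.
\begin{itemize}
\item[(i)] As $T,S\to\infty$, $\sqrt{J_{T,S}}\,(\widehat\theta_{T,S}-\theta)$ converges in law to $\mathcal N$ under $\PP_\theta$, uniformly in $\theta\ge\theta_1$.
\item[(ii)] For any estimators $\theta^*_{T,S}$ based on the same observation, and any $x>0$,
\[
\liminf_{T,S\to\infty}\ \sup_{\theta\in I}\PP_\theta\big(\sqrt{J_{T,S}}\,|\theta^*_{T,S}-\theta|>x\big)\ge\PP(|\mathcal N|>x).
\]
Equality holds for $\widehat\theta_{T,S}$.
\item[(iii)] In case (B) with $p\le1$, there is $c_I>0$ such that, for any such estimators,
\[
\liminf_{T,S\to\infty}\ \sup_{\theta\in I}\PP_\theta\Big((TS)^{\frac{3(p+1)}{2(p+3)}}|\theta^*_{T,S}-\theta|>c_I\Big)\ge\frac12 .
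\]
\end{itemize}
\end{theorem}
\proof (i) By (\ref{scal}), the law of $\zeta_{T,S}$ under $\PP_\theta$ is that of $\zeta_{1,1}$ under $\PP_\lambda$. So it suffices to let $\lambda\to\infty$, and uniformity is automatic.

Take $\delta$ from Lemma \ref{lstrip} and let $\vartheta$ be uniform on $[\lambda,\lambda e^\delta]$. This interval satisfies the hypothesis of Lemma \ref{lbayes}. Let $X$ have law $\PP_\lambda$ and be independent of $\vartheta$. Put $\tau=(\vartheta/\lambda)^{1/\kappa_1}\in[1,e^{\delta/\kappa_1}]$. By (\ref{scal}), the conditional law of $\zeta_{\tau,1}$ given $\vartheta$ is the law of $\zeta_{1,1}$ under $\PP_\vartheta$. Lemma \ref{lbayes} thus shows that $\zeta_{\tau,1}\to\mathcal N$ in law. Now
\[
\zeta_{1,1}=\zeta_{\tau,1}\sqrt{\frac{\cI_{\tau,1}}{\cI_{1,1}}}+\frac{\cM_{\tau,1}-\cM_{1,1}}{\sqrt{\cI_{1,1}}}.
\]
The square root tends to one in probability by Lemma \ref{lstrip}. The process $(\cM_{t,1}-\cM_{1,1})/\sqrt{\cI_{1,1}}$, $t\ge1$, is a continuous local martingale. By the same lemma, its bracket at $t=e^{\delta/\kappa_1}$ tends to zero in probability. Hence so does its supremum up to that time. This proves (i).

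(ii) Let the parameter $\vartheta$ be uniform on $I$. After rescaling to the unit square, Lemma \ref{lbayes} applies. Given the observation, the event $\{\sqrt J|\theta^*-\vartheta|\le x\}$ says that $\sqrt J(\vartheta-\widehat\theta)$ lies in a fixed interval of length $2x$. Among such intervals, the centred one has the largest standard normal measure. So under the joint law,
\begin{equation}\label{and}
\limsup_{T,S\to\infty}\PP\big(\sqrt{J_{T,S}}\,|\theta^*_{T,S}-\vartheta|\le x\big)\le\PP(|\mathcal N|\le x).
\end{equation}
The inequality in (ii) follows, since a supremum over $I$ dominates an average. The case of equality follows from (i).

(iii) Let $r=(TS)^{3(p+1)/(2p+6)}$. Since $2p\le m$, (\ref{mom}) gives $\E_\lambda\cI_{1,1}\le C\lambda^\rho$. So $\E_\theta J_{T,S}\le C_Ir^2$ for $\theta\in I$ and large $T,S$. Thus $J_{T,S}\le4C_Ir^2$ with probability at least $\frac34$. By (\ref{and}),
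\[
\limsup_{T,S\to\infty}\PP\big(r|\theta^*_{T,S}-\vartheta|\le c_I\big)\le\tfrac14+\PP\big(|\mathcal N|\le2c_I\sqrt{C_I}\big).
\]
This is at most $\frac12$ when $c_I$ is small. \qed

\begin{remark}
Under (B) or (F), the interval $\widehat\theta_{T,S}\pm z/\sqrt{J_{T,S}}$ has asymptotic coverage $\PP(|\mathcal N|\le z)$. It is computed from the data alone. In particular it does not require the exact order of $J_{T,S}$, which we have determined only in case (B) with $p\le1$.
\end{remark}

\end{document}
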